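# The Price of Symmetric Weights in Unfolded Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit graph neural networks (IGNNs) define node embeddings by a fixed-point equation with arbitrary weights. Unfolded networks (UGNNs) define them by minimizing an energy with node and edge terms, which forces symmetric weights. We show that this restriction has a cost that no amount of width removes, and we determine its exponent. The cost is paid in *gain*: the product of the encoder and decoder Lipschitz constants, divided by the strong convexity of the energy. Every nonlinear monotone IGNN whose weights deviate from symmetry by an angle $\alpha$ can be approximated to error $\varepsilon$, on all graphs at once, with gain $\varepsilon^{-\alpha/(\pi/2-\alpha)-o(1)}$. This exponent is optimal for every $\alpha$. Optimality follows from an exact formula for how well convex pairwise energies, with any width and nonlinearity, approximate a given graph filter. At constant error the separation is exponential in the norm of the IGNN weights. For attractive energies it holds already on forests of degree three. Two-hop energy terms remove it.

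## 1 Introduction

A graph neural network can propagate information over long distances by defining its embeddings as the solution of a problem posed on the whole graph. *Implicit* GNNs solve a fixed-point equation (Gu et al., 2020; Baker et al., 2023). *Unfolded* GNNs descend a graph-regularized energy (Ma et al., 2020; Zhu et al., 2021; Di Giovanni et al., 2023). An energy makes the model easier to interpret and to design. However, Hessians are symmetric, so the propagation weights must be symmetric too.

Yang et al. (2021) compared the two families and asked how much this symmetry costs. Their evidence suggested that it costs little. They stated an approximate equivalence for linear activations, embedded finite graph convolutional networks in wider symmetric ones, and gave a sufficient condition for nonlinear equivalence, leaving necessary conditions open. Outside graph learning, symmetric networks are known to imitate feedforward ones when successive layers receive geometrically decreasing weights (Xie and Seung, 2003; Scellier and Mishra, 2023). Those constructions amplify a very weak signal. To our knowledge, it was not known whether amplification is necessary on graphs, or how much is needed.

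We answer both questions. Sections 2 and 3 define the models. Section 4 determines the cost of symmetry, Section 5 gives exponential separations, and Section 6 shows how to avoid them. Proofs are in the Appendix. The contributions are the following.

- We simulate every nonlinear monotone IGNN by a UGNN, with the optimal worst-case gain exponent at every angle of asymmetry (Theorem 1).
- We compute the least error with which a UGNN of given gain approximates any continuous graph filter. Nonlinear activations, convex attention penalties, and nonlinear encoders and decoders give no advantage over mixtures of PageRank filters (Theorem 2). This yields the exponent of every linear IGNN, and a necessary and sufficient condition for it to equal a UGNN (Corollary 3).
- We show that a width-two IGNN with weights of norm $\beta$ requires UGNN gain $2^{\Omega(\beta)}$ at constant error (Theorems 4 and 6). An energy with two-hop terms represents it exactly with gain $O(\beta)$ (Proposition 7).

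## 2 Basic Setup

Consider an undirected weighted graph on $n$ nodes with Laplacian $L$. As in Yang et al. (2021), the propagation operator is $P=I-L$. Except in Section 5.2, weighted degrees are at most one, so $P$ is symmetric and doubly stochastic, with spectrum in $[-1,1]$. A simple regular graph is weighted so that $P$ is its normalized adjacency matrix.

For a node array $Y=(y_i)$ we use the root mean square norm $\|Y\|^2=\frac1n\sum_i|y_i|^2$ and its inner product. Given a matrix pencil $M(\lambda)=M_0+\lambda M_1$, we write
$$(M(P)Y)_i=M_0y_i+\sum_jP_{ij}M_1y_j .$$

A model encodes the features $X=(x_i)$ with a node-wise Lipschitz map $f$, computes embeddings $Y^*$, and outputs $O(P,X)_i=g(y_i^*)$ for a Lipschitz decoder $g$. The same parameters are used on every graph. Its error relative to a target $T$ is
$$\operatorname{err}(O,T)=\sup_{P}\ \sup_{\|X\|\le1}\|O(P,X)-T(P,X)\|.$$
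A *filter* $h\in C[-1,1]$ is identified with the target $h(P)X$ on scalar features. Norms and distances of filters are uniform on $[-1,1]$.

## 3 Overview of the Two Model Classes

### 3.1 Implicit GNNs and Their Angle

An IGNN of width $d$ solves
$$y_i=\sigma\Big(\sum_jP_{ij}W_py_j+W_0y_i+f(x_i)\Big),\tag{1}$$
where $\sigma=\operatorname{prox}_\phi$ for a proper, lower semicontinuous, convex $\phi$ on $\mathbb R^d$. This covers every non-decreasing, non-expansive, component-wise activation. The usual model has $W_0=0$.

With $M(\lambda)=I-W_0-\lambda W_p$, equation (1) says $f(X)\in\partial\phi(Y)+M(P)Y$. We impose the monotone well-posedness condition (Winston and Kolter, 2020; Baker et al., 2023): for some $m>0$,
$$\operatorname{Re}\,v^*M(\lambda)v\ge m|v|^2\qquad(v\in\mathbb C^d,\ \lambda\in[-1,1]).$$
The solution then exists, is unique, and is $1/m$-Lipschitz in $f(X)$.

The **angle** of the IGNN is the least $\alpha\in[0,\pi/2)$ with $|\arg v^*M(\lambda)v|\le\alpha$ for all $v\neq0$ and $\lambda\in[-1,1]$. It vanishes exactly when the weights are symmetric. A contractive IGNN, with $W_0=0$ and $\|W_p\|_2\le\kappa<1$, has angle at most $\arcsin\kappa$.

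Our running example $T_\beta$ has width two, identity activation, $W_0=0$, and
$$W_p=\beta\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad f(x)=(x,0),\qquad g(y)=y^{(1)}.$$
It has $m=1$ and angle $\arctan\beta$, and it computes the band-pass filter
$$h_\beta(\lambda)=\frac1{1+\beta^2\lambda^2}.$$
Damped iteration evaluates it in $O((1+\beta^2)\log(1/\varepsilon))$ steps. Splitting $y$ into positive and negative parts turns it into a ReLU IGNN of width four.

### 3.2 Unfolded GNNs and Their Gain

A UGNN takes $Y^*$ to be the minimizer of
$$\ell(Y)=\sum_i\Big[\tfrac\mu2|y_i|^2-\langle f(x_i),y_i\rangle+\phi(y_i)\Big]+\tfrac12\sum_{i,j}P_{ij}\,\psi(y_i,y_j).\tag{2}$$
Here $\mu>0$ and $\phi$ is as above. The edge term $\psi(y,y')=\psi(y',y)$ is finite and convex, with at most quadratic growth. Quadratic, Huber, and total variation penalties are examples, and the last two induce graph attention. The width is arbitrary.

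Indefinite propagation weights are also covered. Suppose that $H(\lambda)$ is a symmetric pencil with $H(\pm1)\succeq\mu I$. Then the choice
$$\psi(y,y')=\tfrac14\sum_{\pm}(y\pm y')^\top\big(H(\pm1)-\mu I\big)(y\pm y')\tag{3}$$
makes the quadratic part of (2) equal to $\frac12Y^\top H(P)Y$.

The **gain** of the UGNN is
$$\Gamma=\operatorname{Lip}(f)\operatorname{Lip}(g)/\mu .$$
It is the standard bound on the Lipschitz constant of the model, and it is unchanged by rescaling the energy or the embeddings. When $\mu=1$ and $f,g$ are linear, it is the product of their weight norms. The corresponding quantity for $T_\beta$, with $m$ in place of $\mu$, equals one.

We write $\Gamma_T(\varepsilon)$ for the infimum of the gain over all UGNNs with $\operatorname{err}(O,T)\le\varepsilon$.

## 4 How Much Gain Does Symmetry Cost?

### 4.1 The Optimal Exponent

Define
$$\gamma(\alpha)=\frac{\alpha}{\pi/2-\alpha}.$$

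**Theorem 1.** *Let $0<\alpha<\pi/2$.*

*(a) For every IGNN $T$ of angle at most $\alpha$ and every $\eta>0$, there is a constant $C$ such that*
$$\Gamma_T(\varepsilon)\le C\varepsilon^{-\gamma(\alpha)-\eta}\qquad(0<\varepsilon<1/2).$$
*The approximating UGNN has a quadratic edge term and width $O(\log(1/\varepsilon))$. If $T$ uses ReLU, so does the UGNN.*

*(b) For $\beta=\tan\alpha$, there is $c>0$ such that, for all sufficiently small $\varepsilon$,*
$$\Gamma_{T_\beta}(\varepsilon)\ge c\,\varepsilon^{-\gamma(\alpha)}/\log(1/\varepsilon).$$

The construction in (a) couples a chain of copies of the IGNN. Tensoring the antisymmetric part of the weights with an antisymmetric operator along the chain gives a symmetric matrix. On geometrically decaying states, this matrix acts exactly like the original weights.

Geometric scaling comes from the constructions cited in Section 1 and from weighted energy-dissipation principles (Mielke and Ortiz, 2008). The new ingredient is a coupling that makes the boundary error decay at the best possible rate relative to the signal.

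### 4.2 Which Filters Can an Energy Compute?

Part (b) must exclude every nonlinear UGNN of every width. It follows from an exact characterization. Let $\mathcal C$ be the set of finite sums
$$\sum_j\frac{c_j}{1-t_j\lambda},\qquad c_j\ge0,\quad -1<t_j<1.$$
These are positive mixtures of personalized PageRank filters (Klicpera et al., 2019) and their reflections. Put
$$\mathcal K_\Gamma=\{r_+-r_-:\ r_\pm\in\mathcal C,\ \|r_+\|_\infty+\|r_-\|_\infty\le\Gamma\}.$$

**Theorem 2.** *For every $h\in C[-1,1]$ and $\Gamma>0$,*
$$\inf\{\operatorname{err}(O,h):O\text{ is a UGNN of gain at most }\Gamma\}=\operatorname{dist}(h,\mathcal K_\Gamma).$$
*Linear UGNNs approach the infimum. The lower bound uses only simple regular graphs.*

Quadratic energies are known to produce graph filters (Zhu et al., 2021; He et al., 2021), and real-pole representations of linear response are classical in the theory of composites (Golden and Papanicolaou, 1983). The content of Theorem 2 is that nonlinearity cannot improve on them.

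Linearizing at one input would not prove this, because a small output error does not control derivatives. We instead superpose many weak eigenvectors of a product graph. Graph automorphisms force the network to respond to all of them through nearly the same linear filter. This is a graph analogue of the theorem of Bussgang (1952) on distorted Gaussian signals. The proof also covers smooth non-convex energies whose selected equilibrium is equivariant, continuous in $X$, and has Hessian at least $\mu I$ (Appendix C.3).

A linear IGNN with scalar input and output computes a rational filter $h$. Let $\alpha(h)$ be half the largest angle that the segment $[-1,1]$ subtends at a pole of $h$. Set $\alpha(h)=0$ if there are no non-real poles.

**Corollary 3.** *Let $h\ne0$ be a real rational function without poles in $[-1,1]$. Then*
$$\lim_{\varepsilon\to0}\frac{\log\Gamma_h(\varepsilon)}{\log(1/\varepsilon)}=\gamma(\alpha(h)).$$
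*Some UGNN computes $h$ exactly if and only if $h$ is bounded at infinity and all its poles are real and simple.*

In particular, no UGNN equals the contractive model $T_{1/2}$. This also clarifies the linear equivalence in Section 6.1 of Yang et al. (2021). Its proof diagonalizes $W_p$ over $\mathbb C$ and treats the diagonal factor as Hermitian, which requires a real spectrum. Theorem 1 supplies approximation in general. When a non-real pole is present, however, the gain must diverge polynomially.

## 5 Exponential Separations

### 5.1 Equilibria and Finite Unfoldings

In practice a UGNN runs finitely many descent steps. To cover this case, let $Y^{(0)}=f_0(X)$ and
$$Y^{(t)}=\sigma_t\big(Y^{(t-1)}-\nabla\Psi_t(Y^{(t-1)})+f_t(X)\big),\qquad t=1,\dots,K,\tag{4}$$
with output $g(Y^{(K)})$. Here $\Psi_t(Y)=\frac12\sum_{i,j}P_{ij}\psi_t(y_i,y_j)$, and its gradient is Euclidean. Each $\sigma_t$ is node-wise and non-expansive. Each $\psi_t$ is symmetric and convex, with $1$-Lipschitz gradient.

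These are proximal gradient layers with step size at most the inverse smoothness constant. Step sizes are absorbed into $\psi_t$ and $f_t$, and smooth node terms into $\psi_t$. The layers need not share parameters. The gain of (4) is defined as $\operatorname{Lip}(g)\sum_{t=0}^K\operatorname{Lip}(f_t)$.

**Theorem 4.** *Let $\beta>1$. Any model (2) or (4) that approximates $T_\beta$ to error $1/8$ has gain*
$$\Gamma\ge\big(2^{\pi\beta/4-3}-1\big)/\sqrt2 .$$

Thus, whatever its width, an unfolding needs exponential depth or an exponentially large encoder or decoder.

### 5.2 Sparse Graphs

The graphs used so far have large degree. For *attractive* energies, meaning $\psi\ge0$ and $\psi(y,y)=0$, a different argument works on forests. In this subsection edges have weight one and $P=I-L$ as before. The last term of (2) is then the sum of $\psi$ over the edges. The key fact is a quantitative form of Rayleigh monotonicity (Doyle and Snell, 1984).

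**Lemma 5.** *Fix $X$ and an attractive UGNN of gain $\Gamma$. Let $O_1,O_2,\dots$ be its outputs as edges are successively deleted from a graph. Then*
$$\sum_s\|O_{s+1}-O_s\|^2\le\Gamma^2\|X\|^2.$$

In contrast, edge deletions can switch the output of $T_\beta$ exponentially many times. The construction routes kernel vectors through a tree, in the spirit of Farhi et al. (2008).

**Theorem 6.** *Let $\beta\ge120$. Suppose that an attractive UGNN satisfies $\|O(P,X)-h_\beta(P)X\|\le\|X\|/20$ on all forests of maximum degree three, for all $X\in\{0,\pm1\}^n$. Then its gain is at least $2^{\lfloor\beta/120\rfloor}/10$.*

## 6 Exact Equivalency with Two-Hop Energies

The lower bounds use both the symmetry of the weights and the pairwise form of (2). They disappear if an energy term may depend on a whole neighborhood, as in the architecture of Solodova et al. (2025). To show this, we adapt the variational principles of Brezis and Ekeland (1976) and Ghoussoub (2008).

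**Proposition 7.** *For an IGNN (1), let $\Lambda=\max_{|\lambda|\le1}\|M(\lambda)\|_2$, with $\lambda$ real, and let $\phi^*$ be the convex conjugate of $\phi$. The width-$2d$ energy*
$$\sum_i\Big[\phi(y_i)+\phi^*(\Lambda u_i)-\Lambda\langle y_i,u_i\rangle+\tfrac1{2m}\big|\big(\Lambda U+M(P)Y-f(X)\big)_i\big|^2\Big]$$
*is $m/6$-strongly convex in $(Y,U)$. The $Y$-component of its minimizer is the IGNN fixed point. Its quadratic part has condition number at most $18(\Lambda/m)^2$.*

The quadratic part involves only $I$, $P$, and $P^2$, with symmetric weights. The features enter through a one-hop linear term whose coefficient has Lipschitz constant at most $\sqrt2\Lambda\operatorname{Lip}(f)/m$. The gain is therefore at most $9\Lambda/m$ times $\operatorname{Lip}(f)\operatorname{Lip}(g)/m$. For $T_\beta$ it is at most $9\sqrt{1+\beta^2}$.

## 7 Conclusions

- Symmetric pairwise energies approximate every monotone IGNN. The worst-case gain at angle $\alpha$ has exponent exactly $\alpha/(\pi/2-\alpha)$.
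- For filter targets, width and nonlinearity cannot replace gain. Narrow band-pass filters are exponentially expensive, whereas two-hop terms make them cheap.
- The lower bounds concern one model serving many graphs, with node-wise encoders and no rewiring or positional features. They do not contradict good performance on a fixed benchmark.
- We have not optimized the constant in Theorem 1(a). It also remains open to determine the exponent of an individual nonlinear IGNN, as Corollary 3 does for linear ones.

## Appendix A. Notation Used in Proofs

Constants $C$ may depend on the fixed model and on fixed auxiliary parameters. They never depend on the graph or on the chain length in Appendix B. For node arrays, $\|V\|_\infty=\max_i|v_i|$, and multiplication by a scalar array is node-wise.

We write $\mathcal D_B$ for the functions that are analytic near the closed unit disc, bounded by $B$ on it, and real on $[-1,1]$.

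We use the three-lines theorem in the following form. Suppose that $F$ is bounded and analytic on $0\le\operatorname{Im}z\le\Theta$, with bounds $B_0$ and $B_1$ on the lower and upper boundary lines. Then $|F(z)|\le B_0^{1-\theta/\Theta}B_1^{\theta/\Theta}$ when $\operatorname{Im}z=\theta$.

## Appendix B. Proofs Related to the Constructions

### B.1 Proof of Theorem 1(a)

**The coupling.** Choose $\alpha'\in(\alpha,\pi/2)$ and $c>0$, and define $\tau_1<\tau_0$ by
$$c\sinh\tau_1=\alpha,\qquad c\sinh\tau_0=\alpha'.$$
As $c\to\infty$, the ratio $\tau_1/(\tau_0-\tau_1)$ tends to $\alpha/(\alpha'-\alpha)$. Fix $\alpha'$ and $c$ so that this ratio is at most $\gamma(\alpha)+\eta$.

Let $M_{\rm s}$ and $M_{\rm a}$ be the symmetric and antisymmetric parts of $M$. On sequences indexed by $\mathbb Z$, let $(Ju)_s=(u_{s-1}-u_{s+1})/2$. Define
$$\mathbf H(\lambda)=\frac{\cos(cJ)}{\cos\alpha}\otimes M_{\rm s}(\lambda)+\frac{\sin(cJ)}{\sin\alpha}\otimes M_{\rm a}(\lambda).$$
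Since $J$ is real and antisymmetric, $\mathbf H$ is a real symmetric pencil. It is block Toeplitz, and the power series bound its blocks by
$$\|\mathbf H_k(\lambda)\|_2\le Cc^{|k|}/|k|!\le C'e^{-2\tau_0|k|}.\tag{5}$$
The operator $J$ multiplies the sequence $(e^{-ws})_s$ by $\sinh w$. Hence
$$\widehat{\mathbf H}(w):=\sum_k\mathbf H_ke^{wk}=\frac{\cos\zeta}{\cos\alpha}M_{\rm s}+\frac{\sin\zeta}{\sin\alpha}M_{\rm a},\qquad\zeta=c\sinh w.$$
In particular, $\widehat{\mathbf H}(\tau_1)=M$.

**Weighted coercivity.** Suppose that $0\le\operatorname{Re}w\le\tau_0$. Then $|\operatorname{Re}\zeta|\le\alpha'$ and $|\operatorname{Im}\zeta|\le c\cosh\tau_0$. For a complex vector $v$, write $v^*M_{\rm s}v=p\ge m|v|^2$. The angle assumption gives $v^*M_{\rm a}v=iqp\tan\alpha$ with $q\in[-1,1]$. Therefore
$$v^*\widehat{\mathbf H}(w)v=\frac p{\cos\alpha}\Big(\frac{1+q}2e^{i\zeta}+\frac{1-q}2e^{-i\zeta}\Big).$$
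Its real part is at least $\mu|v|^2$, where $\mu=me^{-c\cosh\tau_0}\cos\alpha'$.

We use exponential weights as in Combes and Thomas (1973). For a finitely supported sequence of node arrays, put $\|Z\|_\tau^2=\sum_se^{2\tau s}\|Z_s\|^2$. Diagonalizing $P$ and applying Parseval's identity to $(e^{\tau s}Z_s)_s$ gives
$$\sum_se^{2\tau s}\langle Z_s,(\mathbf H(P)Z)_s\rangle\ge\mu\|Z\|_\tau^2\qquad(0\le\tau\le\tau_0).\tag{6}$$

**The network.** Given $N\ge1$, set $N'=\lceil N\tau_0/\tau_1\rceil$. Let $H$ be the section of $\mathbf H$ on the indices $0,\dots,N'$. Take the energy with quadratic part $\frac12Z^\top H(P)Z$. Give copy $s$ the encoder $e^{-\tau_1s}f$ and the node term
$$\phi_s(z)=e^{-2\tau_1s}\phi(e^{\tau_1s}z).$$
Decode by $g(e^{\tau_1N}z_{i,N})$. By (3) and (6) with $\tau=0$, this is a UGNN of gain at most $Ce^{\tau_1N}$. For ReLU, $\phi_s=\phi$.

**The error.** Let $Z[F]$ be the minimizer when an array $F$ is added to the encoder output. Subtract the optimality conditions for $F$ and $F'$, and pair copy $s$ with $e^{2\tau s}(Z[F]-Z[F'])_s$. Monotonicity of each $\partial\phi_s$ and (6) give
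$$\mu\|Z[F]-Z[F']\|_\tau\le\|F-F'\|_\tau\qquad(0\le\tau\le\tau_0).\tag{7}$$

Let $Y^*$ solve (1), with $\|X\|\le1$. At $X=0$ the solution is a constant array whose value does not depend on the graph, so $\|Y^*\|\le C$. Put $Z_s^\circ=e^{-\tau_1s}Y^*$ for all $s\in\mathbb Z$. Since $\widehat{\mathbf H}(\tau_1)=M$,
$$e^{-\tau_1s}f(X)\in\partial\phi_s(Z_s^\circ)+(\mathbf H(P)Z^\circ)_s.$$
The restriction of $Z^\circ$ to $0,\dots,N'$ is therefore $Z[F^-+F^+]$, where
$$F_s^-=-\sum_{t<0}\mathbf H_{s-t}(P)Z_t^\circ,\qquad F_s^+=-\sum_{t>N'}\mathbf H_{s-t}(P)Z_t^\circ.$$
By (5), $\|F^-_s\|\le Ce^{-2\tau_0s}$ and $\|F_s^+\|\le Ce^{-\tau_1N'}e^{-2\tau_0(N'-s)}$. Thus $\|F^-\|_{\tau_0}\le C$ and $\|F^+\|_0\le Ce^{-\tau_0N}$. Two applications of (7) give
$$\|Z[0]_N-Z^\circ_N\|\le\|Z[0]-Z[F^+]\|_0+e^{-\tau_0N}\|Z[F^+]-Z[F^-+F^+]\|_{\tau_0}\le Ce^{-\tau_0N}.$$

The output error is at most $Ce^{-(\tau_0-\tau_1)N}$. Taking the least $N$ that makes this at most $\varepsilon$ gives width $O(\log(1/\varepsilon))$ and gain $O(\varepsilon^{-\tau_1/(\tau_0-\tau_1)})$. ∎

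### B.2 Proof of Proposition 7

By the Fenchel–Young inequality, the energy is non-negative. It vanishes exactly when $\Lambda U\in\partial\phi(Y)$ and $\Lambda U+M(P)Y=f(X)$, which is (1).

Put $R=\Lambda U+M(P)Y$. The homogeneous quadratic part, divided by $n$, is
$$\langle Y,M(P)Y\rangle-\langle Y,R\rangle+\frac{\|R\|^2}{2m}\ \ge\ \frac m4\|Y\|^2+\frac{\|R\|^2}{6m}\ \ge\ \frac m{12}\big(\|Y\|^2+\|U\|^2\big).$$
The first step uses $\langle Y,R\rangle\le\frac{3m}4\|Y\|^2+\frac1{3m}\|R\|^2$. The second uses $\|U\|^2\le2\|Y\|^2+2\|R\|^2/m^2$. The Hessian of the quadratic part thus lies between $m/6$ and $\Lambda+2\Lambda^2/m\le3\Lambda^2/m$. ∎

## Appendix C. Proofs Related to the Filter Characterization

### C.1 Symmetric Pencils

**Lemma 8.** *(i) If $H(\lambda)$ is a symmetric pencil with $H(\pm1)\succeq\mu I$, then $\langle c,H(\lambda)^{-1}b\rangle$ belongs to $\mathcal K_{|b||c|/\mu}$.*

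*(ii) If $r\in\mathcal K_\Gamma$ and $0<\eta<1$, a linear UGNN of gain at most $\Gamma$ computes $(1-\eta)r$.*

*(iii) If $r\in\mathcal K_\Gamma$ and $|y|<\pi/2$, then $|r(\tanh(x+iy))|\le\Gamma/\cos y$. In particular, $\mathcal K_\Gamma\subset\mathcal D_{\sqrt2\Gamma}$.*

*Proof.* (i) Write $H=H_0+\lambda H_1$. The eigenvalues of $H_0^{-1/2}H_1H_0^{-1/2}$ lie in $(-1,1)$. Diagonalizing this matrix shows that $\langle v,H(\lambda)^{-1}v\rangle\in\mathcal C$, and its uniform norm is at most $|v|^2/\mu$. Rescale so that $|b|=|c|$, and polarize with $v=(b\pm c)/2$.

(ii) Write a nonzero $r_+\in\mathcal C$ as $b^\top H(\lambda)^{-1}b$ with $H(\lambda)=\operatorname{diag}(1-t_j\lambda)$. By Cauchy–Schwarz, $H(\lambda)\succeq bb^\top/\|r_+\|_\infty$. Hence
$$H(\lambda)\succeq S:=(1-\eta)\frac{bb^\top}{\|r_+\|_\infty}+\eta\min_j(1-|t_j|)\,I.$$
The pencil $S^{-1/2}HS^{-1/2}\succeq I$ and the vector $b_+=\sqrt{1-\eta}\,S^{-1/2}b$ realize $(1-\eta)r_+$, and $|b_+|^2\le\|r_+\|_\infty$. Do the same for $r_-$ and take the direct sum, with encoder vector $(b_+,b_-)$ and decoder vector $(b_+,-b_-)$. By (3), this is a UGNN of gain $|b_+|^2+|b_-|^2\le\Gamma$.

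(iii) With $t=\tanh a$ and $z=x+iy$,
$$\Big|\frac1{1-t\tanh z}\Big|=\Big|\frac{\cosh a\cosh z}{\cosh(z-a)}\Big|\le\frac{\cosh a\cosh x}{\cosh(x-a)\cos y}=\frac1{(1-t\tanh x)\cos y}.$$
Sum over the terms of $r_\pm$. Finally, $\tanh$ maps the strip $|y|<\pi/4$ onto the unit disc. ∎

Part (ii) and the spectral theorem give the upper bound in Theorem 2. The rest of this appendix proves the lower bound.

### C.2 A Common Response on Product Graphs

For rational $\lambda\in[-1,1]$, choose an odd $q\ge3$ and an even function $e:\mathbb Z_q\setminus\{0\}\to\{\pm1\}$ with mean $\lambda$. Let $G_\lambda$ have node set $\{\pm1\}\times\mathbb Z_q$. Join $(s,a)$ to $(s',a')$ when $a\ne a'$ and $ss'=e(a-a')$.

A *test graph* is a tensor product $G_{\lambda_0}\times\dots\times G_{\lambda_N}$ with $\lambda_0=-1$. It is simple and regular. Let $\chi_k$ be the sign in coordinate $k$. These arrays are orthonormal and satisfy $P\chi_k=\lambda_k\chi_k$.

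Call an array *$k$-free* if it does not depend on coordinate $k$. Sign flips and translations of that coordinate are automorphisms and act transitively on it. Consequently, permutation-equivariant maps preserve $k$-freeness.

**Lemma 9.** *Let $\mathcal S\subset\mathcal D_B$ be convex. Let $O$ be permutation equivariant and continuously differentiable in $X$. Suppose that, on every test graph, each input $X$ is assigned a function $R_X\in\mathcal S$ such that:*

*(A) if $X$ is $k$-free, then $\langle\chi_k,DO(X)\chi_k\rangle=R_X(\lambda_k)$;*

*(B) the maps $X\mapsto\langle\chi_k,DO(X)\chi_k\rangle$ and $X\mapsto R_X(\lambda)$ have a modulus of continuity $\omega$ that does not depend on the graph, on $k$, or on $\lambda\in[-1,1]$.*

*If $O$ approximates $h$ to error $\varepsilon$ on test graphs, then $\operatorname{dist}(h,\mathcal S)\le\varepsilon$.*

*Proof.* Take $X=\sum_{k\ge1}a_k\chi_k$ with $a_k>0$ and $\sum a_k^2=1$. The array $X_k=X-a_k\chi_k$ is $k$-free. Flipping sign $k$ negates $\chi_k$ and exchanges the inputs $X_k\pm a_k\chi_k$. Equivariance therefore gives
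$$\langle\chi_k,O(X)\rangle=\frac12\int_{-a_k}^{a_k}\langle\chi_k,DO(X_k+t\chi_k)\chi_k\rangle\,dt.$$
By (A) and (B), the integrand is within $\omega(a_k)$ of $R_{X_k}(\lambda_k)$, and hence within $2\omega(a_k)$ of $R_X(\lambda_k)$. Bessel's inequality, applied to $O(X)-h(P)X$, yields
$$\Big(\sum_ka_k^2\,|R_X(\lambda_k)-h(\lambda_k)|^2\Big)^{1/2}\le\varepsilon+2\omega(\max_ka_k).$$
Let $w$ be any probability measure on finitely many rationals in $[-1,1]$. Splitting its atoms into arbitrarily small masses $a_k^2$ gives
$$\inf_{r\in\mathcal S}\|h-r\|_{L^2(w)}\le\varepsilon.\tag{8}$$

Suppose that $\operatorname{dist}(h,\mathcal S)>\varepsilon'>\varepsilon$. By Hahn–Banach, some signed measure $\nu$ of total variation one satisfies $\int(h-r)\,d\nu\ge\operatorname{dist}(h,\mathcal S)$ for all $r\in\mathcal S$. Move the mass of $\nu$ to the nearest points of a rational grid containing $\pm1$, and call the result $\nu'$.

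The set $\mathcal S$ is uniformly bounded and, by Cauchy's estimates, equicontinuous at each point of $(-1,1)$. For a fine enough grid, dominated convergence therefore gives $\int(h-r)\,d\nu'\ge\varepsilon'$ for all $r\in\mathcal S$. Since $\nu'$ has total variation at most one, normalizing $|\nu'|$ contradicts (8). ∎

We need two tools to verify (A) and (B). Given a smooth $\psi$ and an array $Y$, define $Q(\lambda)=Q_0+\lambda Q_1$ by
$$(Q_0V)_i=\sum_jP_{ij}\psi_{11}(y_i,y_j)v_i,\qquad(Q_1V)_i=\sum_jP_{ij}\psi_{12}(y_i,y_j)v_j,$$
where subscripts on $\psi$ denote Hessian blocks. Both operators are symmetric, and $Q(1)$ is the Hessian of the edge energy. Every edge of a test graph reverses $\chi_0$, so
$$Q(-1)=\chi_0Q(1)\chi_0.\tag{9}$$
If $Y$ and $V$ are $k$-free, then so is $Q(\lambda)V$. In that case, summing first over coordinate $k$ gives
$$Q(1)(\chi_kV)=\chi_kQ(\lambda_k)V.\tag{10}$$

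Second, call a family of operators $A(X)$ *tame* if it is uniformly bounded for both $\|\cdot\|$ and $\|\cdot\|_\infty$, and
$$\|(A(X)-A(X'))V\|\le C\|X-X'\|\,\|V\|_\infty.$$
Sums and products of tame families are tame. For a tame family and any sign array $\chi$, the number $\langle\chi,A(X)\chi\rangle$ is Lipschitz in $X$, uniformly over graphs.

Suppose that $Y$ is uniformly Lipschitz in $X$. Then multiplication by a bounded Lipschitz function of $(x_i,y_i)$ is tame. So is $Q(\lambda)$ for $\lambda\in[-1,1]$, provided that $\psi$ has bounded second and third derivatives. Indeed, with $\delta_i=|y_i-y_i'|$, the change in $(QV)_i$ is at most $C\|V\|_\infty(\delta_i+(P\delta)_i)$.

### C.3 Proof of the Lower Bound in Theorem 2

**Smooth models.** Assume that $f,g$ are smooth with bounded first and second derivatives, and that $\phi,\psi$ are smooth with bounded second and third derivatives. In this step convexity is not needed. We use only that $Y^*$ is an equivariant stationary point, continuous in $X$, at which the Hessian is at least $\mu I$. By the implicit function theorem, $Y^*$ is continuously differentiable and $\operatorname{Lip}(f)/\mu$-Lipschitz.

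At $Y^*$, put $b_i=f'(x_i)$, $c_i=\nabla g(y_i^*)$, and
$$H(\lambda)=\mu I+\operatorname{diag}\big(\nabla^2\phi(y_i^*)\big)+Q(\lambda),\qquad R_X(\lambda)=\langle c,H(\lambda)^{-1}b\rangle.$$
By (9), $H(\pm1)\succeq\mu I$. Lemma 8(i), applied with the normalized inner product, gives $R_X\in\mathcal K_\Gamma$. Implicit differentiation gives
$$\langle\chi_k,DO(X)\chi_k\rangle=\langle\chi_kc,H(1)^{-1}(\chi_kb)\rangle.$$

If $X$ is $k$-free, the invertible operator $H(\lambda_k)$ preserves the $k$-free arrays. So $V=H(\lambda_k)^{-1}b$ is $k$-free, and (10) gives $H(1)(\chi_kV)=\chi_kb$. This proves (A).

For (B), the spectra of all the operators $H(\lambda)$ lie in a fixed interval $[\mu,C]$. Approximate $1/z$ uniformly on this interval by polynomials. Each polynomial in $H(\lambda)$ is tame. Both maps in (B) are thus approximated by Lipschitz maps, with errors and Lipschitz constants that do not depend on the graph, $k$, or $\lambda$. This proves (B). Lemma 9 now applies to the convex set $\mathcal K_\Gamma$.

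**General convex models.** We approximate an arbitrary UGNN by smooth ones, uniformly over graphs and $\|X\|\le1$, without increasing the gain. Convolving $f$ and $g$ with a Gaussian of covariance $\eta^2I$ does not increase their Lipschitz constants, and changes the output by $O(\eta)$.

For $u\in\{\phi,\psi\}$, let $u^\eta$ be the Moreau envelope of $u$ with parameter $\eta$, convolved with the same Gaussian. It is convex, has bounded second and third derivatives, and inherits the symmetry of $\psi$. For every $p\in\partial u(z)$,
$$u(z)+\langle p,\cdot-z\rangle-\tfrac\eta2|p|^2\le u^\eta\le u+C\eta.\tag{11}$$

At $X=0$, Jensen's inequality shows that the minimizer of (2) is a constant array whose value does not depend on the graph. Hence $\|Y^*\|\le C$ whenever $\|X\|\le1$. Choose subgradients $p_i$ of $\phi$ and $q_{ij}$ of $\psi$ that certify the optimality of $Y^*$. Convexity and quadratic growth give $|q_{ij}|\le C(1+|y_i^*|+|y_j^*|)$. The optimality equation then gives
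$$\sum_i|p_i|^2+\sum_{i,j}P_{ij}|q_{ij}|^2\le Cn.$$
Summing (11), the smoothed energy $\ell^\eta$ satisfies
$$\ell^\eta(Y)\ge\ell(Y^*)+\tfrac{\mu n}2\|Y-Y^*\|^2-C\eta n,\qquad\ell^\eta(Y^*)\le\ell(Y^*)+C\eta n.$$
Its minimizer is therefore within $C\sqrt\eta$ of $Y^*$. Apply the smooth case and let $\eta\to0$. ∎

## Appendix D. Proofs Related to Gain Lower Bounds

**Lemma 10.** *Let $\theta=\arctan(1/\beta)<\Theta<\pi/2$. Suppose that $r\circ\tanh$ is analytic and bounded by $B$ on $0\le\operatorname{Im}z\le\Theta$, and that $\|r-h_\beta\|_\infty\le\varepsilon$. Then*
$$1+B\ge\varepsilon\,(4\varepsilon)^{-\Theta/\theta}.$$

*Proof.* Consider
$$F(\lambda)=\frac{\beta\lambda-i}{\beta\lambda+i}\,\big(h_\beta(\lambda)-r(\lambda)\big)=\frac1{(\beta\lambda+i)^2}-\frac{\beta\lambda-i}{\beta\lambda+i}\,r(\lambda).$$
The map $\tanh$ sends the strip into the closed upper half-plane. So $F\circ\tanh$ is bounded by $1+B$ on the strip and by $\varepsilon$ on the real line. Its value at $i\theta$ is $F(i/\beta)=-1/4$. Apply the three-lines theorem. ∎

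### D.1 Proof of Theorem 1(b)

Here $\theta=\pi/2-\alpha$. By Theorem 2, a UGNN with gain $\Gamma$ and error $\varepsilon$ gives $\operatorname{dist}(h_\beta,\mathcal K_\Gamma)\le\varepsilon$. Lemmas 8(iii) and 10 imply
$$1+\Gamma/\cos\Theta\ge\varepsilon(4\varepsilon)^{-\Theta/\theta}.$$
Take $\Theta=\pi/2-1/\log(1/\varepsilon)$, and note that $\pi/(2\theta)-1=\gamma(\alpha)$. ∎

### D.2 Proof of Corollary 3

**Lower bound.** If $\alpha(h)=0$, use $\Gamma_h(\varepsilon)\ge\|h\|_\infty-\varepsilon$. Otherwise write $h=h_1/h_2$ in lowest terms. Let $\lambda_*=\tanh z_*$ be a pole in the upper half-plane that attains $\alpha(h)$, so that
$$\theta:=\operatorname{Im}z_*=\tfrac12\arg\frac{1+\lambda_*}{1-\lambda_*}=\frac\pi2-\alpha(h).$$
Suppose that $r\in\mathcal K_\Gamma$ is within $2\varepsilon$ of $h$, and fix $\Theta\in(\theta,\pi/2)$. The function $(h_1-h_2r)\circ\tanh$ is $O(\varepsilon)$ on the real line and $O(1+\Gamma)$ on the strip of height $\Theta$. At $z_*$ it equals $h_1(\lambda_*)\ne0$. The three-lines theorem gives $1+\Gamma\ge c\,\varepsilon^{1-\Theta/\theta}$. Apply Theorem 2, and let $\varepsilon\to0$ and then $\Theta\to\pi/2$.

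**Upper bound.** By partial fractions, $h$ is a complex combination of terms $\lambda^j$ and $(\lambda_*-\lambda)^{-j}$, where $\lambda_*$ ranges over its poles. Let $E$ be a nilpotent Jordan block of suitable size. Up to constants, these terms are corner entries of the inverses of
$$I-\eta\lambda E\qquad\text{and}\qquad u(\lambda_*-\lambda)I-\eta E.$$
Choose $|u|=1$ so that $|\arg u(\lambda_*-\lambda)|\le\alpha(h)$ on $[-1,1]$. For small $\eta$, these pencils are monotone with angle at most $\alpha(h)+o(1)$. Separating real and imaginary parts preserves this property, as does taking direct sums. So $h$ is computed by linear IGNNs of angle at most $\alpha(h)+o(1)$, and Theorem 1(a) applies.

**Exact computation.** Every $r\in\mathcal K_\Gamma$ has the form $\sum c_j/(1-t_j\lambda)$ with $\sum|c_j|\le\Gamma$. Since $|1-t\lambda|\ge|\operatorname{Im}\lambda|/|\lambda|$ for real $t$,
$$|r(\lambda)|\le\Gamma|\lambda|/|\operatorname{Im}\lambda|.$$
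If $\operatorname{dist}(h,\mathcal K_\Gamma)=0$, Lemma 8(iii) and Vitali's theorem transfer this bound to $h$. It excludes non-real poles, multiple poles, and growth at infinity. Conversely, under the stated conditions, partial fractions express $h$ as a finite real combination of the functions $1/(1-t\lambda)$ with $|t|<1$. A diagonal pencil in (3) computes it. ∎

### D.3 Proof of Theorem 4

We first show that a model (4) of gain $\Gamma$ has error at least $\operatorname{dist}(h,\mathcal D_\Gamma)$ for every filter $h$. Gaussian convolution preserves all its hypotheses and changes $\sigma_t,\nabla\psi_t,f_t,g$ uniformly by $O(\eta)$. We may therefore assume that these maps are smooth with bounded first and second derivatives.

Let $Q^{(t)}$ be the pencil of $\psi_t$ at $Y^{(t-1)}$, and let $A_t$ be the Jacobian of $\sigma_t$ at its argument in (4). Define
$$V_0=f_0'(X),\qquad V_t=A_t\big[(I-Q^{(t)}(\lambda))V_{t-1}+f_t'(X)\big],$$
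and let $R_X(\lambda)=\langle\nabla g(Y^{(K)}),V_K\rangle$. This is a real polynomial in $\lambda$. Property (A) follows from the chain rule and (10) by induction on $t$. Property (B) follows from tameness.

We claim that $\|I-Q^{(t)}(\lambda)\|_2\le1$ for complex $|\lambda|\le1$. Drop the index $t$. The hypotheses on $\psi_t$ and (9) give $0\preceq Q_0\pm Q_1\preceq I$. Hence $0\preceq Q_0\preceq I$ and $Q_1=Q_0^{1/2}EQ_0^{1/2}$ for a symmetric contraction $E$. The matrix $S=I+\lambda E$ satisfies
$$S^*S-S-S^*=|\lambda|^2E^2-I\preceq0.$$
Thus $Q=Q_0^{1/2}SQ_0^{1/2}$ satisfies
$$Q^*Q\preceq Q_0^{1/2}S^*SQ_0^{1/2}\preceq Q+Q^*,$$
which is the claim. Since also $\|A_t\|_2\le1$, we get $R_X\in\mathcal D_\Gamma$, and Lemma 9 applies.

For either kind of model, error $1/8$ now implies $\operatorname{dist}(h_\beta,\mathcal D_{\sqrt2\Gamma})\le1/8$. Lemma 10 with $\Theta=\pi/4$ and $\theta\le1/\beta$ gives $1+\sqrt2\Gamma\ge2^{\pi\beta/4}/8$. ∎

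## Appendix E. Proofs Related to Sparse Graphs

Here $|\cdot|$ denotes the unnormalized Euclidean norm of an array.

### E.1 Proof of Lemma 5

Let $\ell_1\ge\dots\ge\ell_N$ be the successive energies and $Y_s$ their minimizers. Strong convexity gives
$$\ell_s(Y_s)\ge\ell_{s+1}(Y_s)\ge\ell_{s+1}(Y_{s+1})+\tfrac\mu2|Y_s-Y_{s+1}|^2.$$
Let $\ell_\emptyset$ be the energy without edges, and let $\bar Y$ be the constant array that minimizes it when $X=0$. Constant arrays have no edge energy, so $\ell_1(Y_1)\le\ell_\emptyset(\bar Y)$. Also $\ell_N(Y_N)\ge\min\ell_\emptyset$.

At the given input $X$, the array $f(0)-f(X)$ is a subgradient of $\ell_\emptyset$ at $\bar Y$. Telescoping therefore yields
$$\frac\mu2\sum_s|Y_s-Y_{s+1}|^2\le\ell_\emptyset(\bar Y)-\min\ell_\emptyset\le\frac{\operatorname{Lip}(f)^2|X|^2}{2\mu}.$$
Apply the Lipschitz bound on $g$. ∎

### E.2 Proof of Theorem 6

**The forests.** Let $p=2\lfloor\beta/120\rfloor$. Take a complete binary tree of depth $2p$, call its nodes *junctions*, and subdivide each edge by a *gate*. Attach a pendant path, or *tail*, to each gate. A gate is *closed* if its tail has one node, and *open* if it has zero or three.

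Initially, left gates have tails of three nodes and right gates have tails of one. *Switching* a junction shortens its two tails to one and zero nodes, by deleting edges. This closes its left gate and opens its right gate. Each bottom junction initially has a tail of two nodes. All degrees are at most three.

Following open gates from the root gives an active path of junctions $v_0,\dots,v_{2p}$. Call the forest *on* if $v_{2p}$ still has its tail, and *off* otherwise.

Keep $v_0,\dots,v_p$ fixed, and visit the $2^p$ bottom junctions below $v_p$ from left to right. At each one, cut off its tail. Then reach the next by switching their lowest common ancestor. This process only deletes edges, and it passes from on to off $2^p$ times.

**Reduction to a path.** Recall that $(Py)_v=\sum_{u\sim v}y_u-(\deg v-1)y_v$. Given $a=(a_0,\dots,a_{2p})$, put $s_j=a_j+a_{j+1}$. Define an array $y(a)$ that vanishes except as follows:

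- it equals $a_j$ at $v_j$;
- it equals $s_j$ at the open gate below $v_j$, and $(s_j,0,-s_j)$ along that gate's tail, if present;
- it equals $-a_j$ on the tail of the closed gate below $v_j$;
- it equals $(0,-a_{2p})$ along the tail of $v_{2p}$, if present.

Substitution shows that $Py(a)$ vanishes away from the active junctions. At $v_j$ with $j<2p$, it equals $a_{j-1}+a_{j+1}$, where $a_{-1}=0$. At $v_{2p}$, it equals $a_{2p-1}$ when on and $a_{2p-1}+a_{2p}$ when off. Moreover,
$$|y(a)|^2\le2|a|^2+3\sum_js_j^2\le14|a|^2.$$

Let $X$ equal $\cos(\pi j/2)$ at $v_j$ for $j\le p$, and zero elsewhere. Then $|X|^2=\sum_i|x_i|=p/2+1$.

**On states.** For $a_j=\cos(\pi j/2)$, the array $y(a)$ lies in $\ker P$. It satisfies $|y(a)|^2\le8p+2$ and $X^\top y(a)=|X|^2$. Since $h_\beta(0)=1$,
$$|h_\beta(P)X|\ge|X|^2/\sqrt{8p+2}\ge|X|/4.$$

**Off states.** We solve $Py(a)=X$. The equations at even $j<2p$ determine the odd entries of $a$, each of absolute value at most $|X|^2$. Set $a_{2p}=-a_{2p-1}$ and $a_{j-1}=-a_{j+1}$ for odd $j$, which solves the remaining equations. Then
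$$|y(a)|^2\le14(2p+1)|X|^4\le36p^2|X|^2.$$
Since $|\lambda h_\beta(\lambda)|\le1/(2\beta)$ on $\mathbb R$ and $\beta\ge60p$,
$$|h_\beta(P)X|\le|y(a)|/(2\beta)\le|X|/20.$$

**Conclusion.** The UGNN output has norm at least $|X|/5$ in on states and at most $|X|/10$ in off states. It therefore moves by at least $|X|/10$ on $2^p$ occasions. Lemma 5 gives $\Gamma^2\ge2^p/100$. ∎
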